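# Inverse Decomposition Bounds for MCMC: Weak Poincaré Inequalities Are Spectral Gaps on Large Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for samplers with heavy-tailed or metastable targets are often proved by finding a spectral gap on most of the target and charging the remainder to the error term of a weak Poincaré inequality. We prove that every weak Poincaré inequality arises in this way. If a reversible kernel satisfies $\mathrm{Var}(g)\le s\,\mathcal E(g)+b\|g\|_{\rm osc}^2$, then its restriction to some set of mass $1-O_\delta(b)$ has spectral gap at least $(1-\delta)/s$. The implied constant depends only on $\delta$. An analogous theorem holds in total variation: a chain that mixes in $t$ steps from most starting points can be confined to a large set on which it mixes in about $(1+\delta)t$ steps from every point. We also treat targets with several modes, and show that one weight function encodes the weak Poincaré inequality at all scales. Applications include the exactness of mixture decomposition for Metropolis and data augmentation algorithms, and the passage from average-case to worst-case cutoff.

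## 1 Introduction

The spectral gap of a Markov chain reflects its worst behavior anywhere in the state space. If the target has heavy tails, or deep modes of negligible mass, the gap can be zero or tiny even though the sampler explores nearly all of the target quickly. A common remedy is decomposition. One shows that the sampler has a good gap on most of the target and pays for the mass of the rest.

Qin (2026) carries out this program for random-walk Metropolis, proximal and Gibbs samplers, with mixtures of strongly log-concave densities standing in for general multimodal and heavy-tailed targets. This raises the question of how much generality is lost. Could a sampler converge quickly from warm starts although no large part of its target has a comparable spectral gap? We show that this cannot happen for any reversible sampler, and that the two time scales agree up to a factor arbitrarily close to one.

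Let $K$ be a Markov transition kernel (Mtk) on a Polish space $\mathsf X$, reversible with respect to a probability measure $\varpi$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\varpi)$, and let
$$
\mathcal E(g)=\frac12\int\varpi(\mathrm dx)K(x,\mathrm dy)\,[g(x)-g(y)]^2 .
$$
Following Qin (2026), say that $K$ satisfies an *$(s,b)$-Poincaré inequality* if
$$
\mathrm{Var}_\varpi(g)\le s\,\mathcal E(g)+b\,\|g\|_{\rm osc}^2\qquad\text{for all bounded } g. \tag{1}
$$
Here $s>0$, $b\ge0$, and $\|g\|_{\rm osc}=\operatorname{ess\,sup}g-\operatorname{ess\,inf}g$. The case $b=0$ is written $\mathrm{Gap}(K)\ge1/s$.

For a set $A$ of positive mass, let $\varpi_A=\varpi(\cdot\mid A)$. A *confinement* of $K$ to $A$ is a $\varpi_A$-reversible Mtk $K'$ on $A$ such that $K'(x,B)\ge K(x,B)$ for all $x\in A$ and measurable $B\subset A$. The basic example is the restriction
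$$
K_A(x,B)=K(x,B)+K(x,A^c)\mathbf 1_B(x),
$$
which rejects moves out of $A$. Standard algorithms give confinements when their target is changed to $\varpi_A$.

- **Metropolis–Hastings.** With the proposal unchanged, the algorithm targeting $\varpi_A$ is $K_A$.
- **Data augmentation (DA).** Let $K(x,\cdot)=\int f_{Y|X}(\mathrm dy\mid x)f_{X|Y}(\cdot\mid y)$, which covers proximal and random-scan Gibbs samplers. With $f_{Y|X}$ unchanged, the algorithm targeting $\varpi_A$ replaces $f_{X|Y}(B\mid y)$ by the larger quantity $f_{X|Y}(B\mid y)/f_{X|Y}(A\mid y)$. We let it stay put if the denominator vanishes.

The difficulty in finding $A$ is that deleting the slow region also deletes transitions. This can create new traps, whose removal creates others. We take $A$ to be a sublevel set of a Lyapunov function, because confinement to such a set can only improve the drift of that function. The Lyapunov function solves a nonlinear equation built from (1).

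### 1.1 A glimpse of the results

*Relaxation times.* Let $\beta_*(s)$ be the smallest $b$ for which (1) holds. Let $\gamma_*(s)$ be the infimum of $\varpi(A^c)$ over sets with $\mathrm{Gap}(K_A)\ge1/s$, with value $1$ if there are none. Proposition 2 and Theorem 3 give
$$
\beta_*(s)\le\gamma_*(s),\qquad \gamma_*\!\left(\frac{s}{1-\delta}\right)\le C_\delta\,\beta_*(s),\qquad 0<\delta<1 .
$$
The first inequality is the familiar one, and the second is our main result. The constant $C_\delta$ does not depend on the chain, the target or the dimension. The set we construct is also rarely left, so trajectories of $K$ and $K_A$ can be coupled for many relaxation times.

*Mixing times.* Consider a sequence of reversible chains and times $t_N\to\infty$. Suppose that the total variation distance at time $t_N$, averaged over a stationary starting point, tends to zero. By Theorem 5, one can delete a set of vanishing mass so that the distance from the *worst* remaining starting point tends to zero at time $(1+o(1))t_N$.

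*Local relaxation times.* In the scale mixtures of Qin (2026), the rate $\beta(s)$ is a multiple of the probability that a random component relaxes too slowly. Theorem 6 gives a description of this kind for general targets: up to constants, $\beta_*$ is the tail of a single function $\tau(x)$ appearing in a weighted Poincaré inequality.

### 1.2 Related work

Weak Poincaré inequalities were developed by Röckner and Wang (2001), and for MCMC by Andrieu et al. (2022). Several results derive them, or similar inequalities, from a spectral gap on most of the target. Atchadé (2021) and Andrieu et al. (2022, Section 4.4) use restrictions. Huang et al. (2024, Lemma 4.10) use closeness in total variation. Huang et al. (2024, Lemma 4.11) and Qin (2026) use mixtures, building on Ge et al. (2018). We prove converses to results of these three types.

The closest earlier result is due to He et al. (2026, Lemma 6.7 and Theorem 6.8). They obtain a Poincaré inequality on a high-probability restriction by trimming sets of low conductance. Trimming is also a standard tool in expander decomposition (Saranurak and Wang, 2019). However, (1) guarantees conductance only of order $1/s$, from which Cheeger's inequality gives a gap of order $1/s^2$. Since $s$ typically grows with the dimension, this loss changes the order of a complexity bound. Our argument does not use conductance and gives $(1-\delta)/s$.

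Converse weighted Poincaré inequalities are studied by Bobkov and Ledoux (2009) and Cattiaux et al. (2010). The latter show that they imply weak Poincaré inequalities. Theorem 6 reverses this implication.

Several classical ideas enter the proofs. Proposition 8 follows the Gaussian averaging and minimax proof of the little Grothendieck theorem (see Pisier, 2012), with a truncation added. The proof of Theorem 4 uses the ground-state identity behind the Lyapunov method (Bakry et al., 2008) and IMS localization (Simon, 1983). The proof of Theorem 6 uses the dyadic truncation of Maz'ya (2011), which Barthe et al. (2005) applied to weak Poincaré inequalities.

### 1.3 Article organization

Section 2 collects elementary facts about confinements. Section 3 states the main theorems, and Section 4 constructs the confining set. Section 5 gives applications. The remaining proofs are in the appendices.

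## 2 Preliminaries: Confined Chains

Let $(X_j)$ be the chain with kernel $K$. Define the exit probabilities
$$
e_n(x,A)=\mathrm{Pr}_x(X_j\notin A\text{ for some }0\le j\le n),\qquad e_n(A)=\int e_n(x,A)\,\varpi(\mathrm dx).
$$
In particular, $e_0(A)=\varpi(A^c)$. For $g$ defined on $A$, let
$$
\mathcal E_A(g)=\frac12\int_{A\times A}\varpi(\mathrm dx)K(x,\mathrm dy)\,[g(x)-g(y)]^2,\qquad \|g\|_A^2=\int_Ag^2\,\mathrm d\varpi .
$$
The Dirichlet form of $K_A$ is $\mathcal E_A/\varpi(A)$. We write $\varpi g=\int g\,\mathrm d\varpi$, and $\mathrm{TV}$ for total variation distance.

**Proposition 1.** *Let $K'$ be a confinement of $K$ to $A$.*

*(i) $\mathrm{Gap}(K')\ge\mathrm{Gap}(K_A)$.*

*(ii) Started from $x\in A$, the laws of the first $n$ steps of the two chains are within $e_n(x,A)$ in total variation. Started from $\varpi$ and $\varpi_A$ respectively, they are within $e_n(A)$.*

*(iii) If $K$ is positive semi-definite, so is $K_A$.*

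*Proof.* Off the diagonal, $K'$ dominates $K_A$, which gives (i). On paths that stay in $A$, the path law of $K'$ dominates that of $K$, which gives (ii). For (iii), extend $g$ by zero and note that $\int_Ag\,K_Ag\,\mathrm d\varpi\ge\langle g,Kg\rangle$. ∎

The following implication is standard.

**Proposition 2.** *If $\mathrm{Gap}(K_A)\ge1/s$, then $K$ satisfies an $(s,\varpi(A^c))$-Poincaré inequality.*

*Proof.* With $m=\varpi_Ag$, we have $\mathrm{Var}_\varpi(g)\le\|g-m\|_A^2+\varpi(A^c)\|g\|_{\rm osc}^2$. The first term is at most $s\,\mathcal E_A(g)\le s\,\mathcal E(g)$. ∎

## 3 Inverse Markov Decomposition

Throughout, $\delta\in(0,1)$, and $C_\delta$ denotes a sufficiently large constant that depends only on $\delta$.

**Theorem 3.** *Suppose that $K$ satisfies an $(s,b)$-Poincaré inequality with $C_\delta b<1$. Then there is a measurable set $A$ such that*
$$
\mathrm{Gap}(K_A)\ge\frac{1-\delta}{s}
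$$
*and*
$$
e_n(A)\le C_\delta\,b\left(1+\frac ns\right)\qquad\text{for all } n\ge0. \tag{2}
$$

By Proposition 2, the factor $1-\delta$ is essentially the best possible. By Proposition 1, the gap bound holds for every confinement.

A target may have several modes of substantial mass as well as heavy tails. To cover this case, let $P$ be a self-adjoint operator on $L^2(\varpi)$ of rank at most $k$ such that, for some $\Lambda\ge1$,
$$
0\le P\le I,\qquad \langle g,Pg\rangle\le\Lambda\,(\varpi|g|)^2\quad\text{for all } g\in L^2(\varpi).
$$
Replace (1) by
$$
\|g\|^2-\langle g,Pg\rangle\le s\,\mathcal E(g)+b\,\|g\|_{\rm osc}^2\qquad\text{for all bounded } g. \tag{3}
$$
Inequality (1) is the case $Pg=\varpi g$, with $k=\Lambda=1$.

**Theorem 4.** *Suppose that (3) holds with $C_\delta\Lambda b<1$. Then there is a measurable set $A$ satisfying (2) such that*
$$
s\,\mathcal E_A(g)\ge(1-\delta)\|g\|_A^2
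$$
*for all $g$ in a subspace of $L^2(\varpi_A)$ of codimension at most $k$.*

Thus $I-K_A$ has at most $k$ spectral values below $(1-\delta)/s$, counted with multiplicity. This is the higher-order gap condition of Koehler et al. (2024). Theorems 3 and 4 are proved in Appendix B.1.

For example, let $\varpi=\sum_{z=1}^kp_z\varpi_z$. Suppose that there are $\varpi_z$-reversible kernels $K_z$ satisfying $(s,b_z)$-Poincaré inequalities and Qin's Condition (A), namely $\sum_zp_z\mathcal E_{K_z}\le\mathcal E$. Define $P$ by $\langle g,Pg\rangle=\sum_zp_z(\varpi_zg)^2$. The left side of (3) is then $\sum_zp_z\mathrm{Var}_{\varpi_z}(g)$. Hence (3) holds with $b=\sum_zp_zb_z$ and $\Lambda=1/\min_zp_z$.

We next give the total variation counterpart, proved in Appendix B.2. Let $d_t(x)=\mathrm{TV}(K^t(x,\cdot),\varpi)$.

**Theorem 5.** *Suppose that $\varpi d_t\le b$ for some integer $t\ge1$, where $C_\delta b<1$. Then there is a measurable set $A$ with $e_n(A)\le C_\delta b(1+n/t)$ for all $n\ge0$, such that every confinement $K'$ of $K$ to $A$ satisfies*
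$$
\sup_{x\in A}\mathrm{TV}\big(K'^{\,n}(x,\cdot),\varpi_A\big)\le\delta\qquad\text{for all } n\ge(1+\delta)t+C_\delta .
$$

These theorems concern one time scale. The last one, proved in Appendix B.3, treats all scales together. Recall that $K$ satisfies a *weak Poincaré inequality with rate $\beta$* if it satisfies an $(s,\beta(s))$-Poincaré inequality for every $s>0$.

**Theorem 6.** *Suppose that $K$ satisfies a weak Poincaré inequality with a non-increasing rate $\beta$ that tends to zero. Then there is a measurable $\tau:\mathsf X\to[1,\infty)$ such that*
$$
\inf_{c\in\mathbb R}\int\frac{(g-c)^2}{\tau}\,\mathrm d\varpi\le\mathcal E(g)\qquad\text{for all } g\in L^2(\varpi), \tag{4}
$$
*and $\varpi(\tau>Cs)\le C\beta(s)$ for all $s\ge1$, where $C$ is universal. Conversely, (4) implies a weak Poincaré inequality with rate $s\mapsto\varpi(\tau>s)$.*

**Remark 7.** In Theorems 3 and 4 one can take $\log C_\delta=O(1/\delta)$. The proofs use reversibility, but no irreducibility, smoothness or curvature assumption. They establish existence and do not give an efficient way of computing $A$ or $\tau$.

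## 4 Construction of the Confining Set

Fix $\varepsilon\in(0,1/20]$, and let $P$ be as in Section 3.

### 4.1 Locating the error term

The error term in (3) does not say where the chain is slow, and different test functions could be slow in different places. The next result shows that one region of mass $b$ accounts for all of them.

**Proposition 8.** *Suppose that (3) holds with $b\le1$. Then there is a measurable $V:\mathsf X\to[0,1]$ with $\varpi V\le b$ such that*
$$
(1-\varepsilon)\|g\|^2\le\langle g,Pg\rangle+s\,\mathcal E(g)+6\varepsilon^{-2}\int Vg^2\,\mathrm d\varpi\qquad\text{for all } g\in L^2(\varpi). \tag{5}
$$

*Proof.* If $b=0$, take $V=0$ and use the density of bounded functions. Assume $b>0$. By Lemma 15 in Appendix A, it suffices to fix $g_1,\dots,g_m\in L^2(\varpi)$ and find an admissible $V$ for which the sum of (5) over these functions holds.

Put $\sigma=(\sum_ig_i^2)^{1/2}$, and choose $r\ge0$ with $\varpi(\sigma>r)\le b\le\varpi(\sigma\ge r)$. Let $V=1$ on $\{\sigma>r\}$ and $V=0$ on $\{\sigma<r\}$. On $\{\sigma=r\}$, let $V$ be a constant that makes $\varpi V=b$. Then $J=\int V\sigma^2\,\mathrm d\varpi$ satisfies
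$$
J\ge br^2,\qquad J\ge\int_{\{\sigma>r\}}\sigma^2\,\mathrm d\varpi .
$$

Let $G=\sum_i\xi_ig_i$, where the $\xi_i$ are independent standard normal variables. Let $\bar G$ be $G$ truncated to $[-r/\varepsilon,r/\varepsilon]$. Each $G(x)$ is normal with variance $\sigma(x)^2$. Where $\sigma\le r$, use the bound $(|\xi|-1/\varepsilon)_+\le\varepsilon\xi^2/4$, and elsewhere use $|G-\bar G|\le|G|$. This gives
$$
\mathbb E\|G-\bar G\|^2\le\tfrac3{16}\varepsilon^2\|\sigma\|^2+J .
$$

The seminorm $N(g)=\langle g,(I-P)g\rangle^{1/2}$ is bounded by $\|g\|$. Therefore
$$
N(G)^2\le N(\bar G)^2+2\|G\|\,\|G-\bar G\|\le N(\bar G)^2+\frac\varepsilon2\|G\|^2+\frac2\varepsilon\|G-\bar G\|^2 .
$$
Truncation does not increase $\mathcal E$, so (3) gives $N(\bar G)^2\le s\,\mathcal E(G)+4br^2/\varepsilon^2$. Taking expectations,
$$
\sum_iN(g_i)^2\le s\sum_i\mathcal E(g_i)+\varepsilon\sum_i\|g_i\|^2+6\varepsilon^{-2}J .
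$$
This is the required sum. ∎

### 4.2 A Lyapunov function of small mass

We now build a function $v$ that has $V$ as a source and that decreases at a rate close to $1/s$ wherever it is large, up to a height $H$. The equation amplifies $v$, so the point is to show that $v$ still has mass $O(b)$. Define the Markov kernel
$$
R=\varepsilon\,[s(I-K)+\varepsilon I]^{-1}=(1-\theta)\sum_{j\ge0}\theta^jK^j,\qquad\theta=\frac{s}{s+\varepsilon}.
$$

**Proposition 9.** *Let $M,H\ge1$, $B=(M+H)/\varepsilon$ and $C_1=8B^2/\varepsilon^4$. Suppose that $V:\mathsf X\to[0,1]$ satisfies (5) and $\varpi V\le b$, where $C_1\Lambda b\le\varepsilon$. Then there is a measurable $v:\mathsf X\to[0,B]$ such that, at every point,*
$$
s(I-K)v+\varepsilon v=MV+(1-2\varepsilon)\min\{(v-1)_+,H\}. \tag{6}
$$
*It satisfies $\varpi v\le C_1b$ and $v\ge\varepsilon^{-1}M\,RV$. Moreover, for $A=\{v\le H\}$,*
$$
e_n(x,A)\le\left(1+\frac\varepsilon s\right)^n\frac{v(x)}H,\qquad e_n(A)\le2C_1b\left(1+\frac ns\right). \tag{7}
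$$

*Proof.* Let $F(r)=(1-2\varepsilon)\min\{(r-1)_+,H\}$. Set $v_0=0$ and
$$
v_{j+1}=\varepsilon^{-1}R\,[MV+F(v_j)] .
$$
Since $F$ is continuous, non-decreasing and bounded by $H$, the sequence increases pointwise to a solution $v\le B$ of (6). In particular, $v\ge v_1=\varepsilon^{-1}M\,RV$. Monotonicity also gives
$$
s(I-K)v_j+\varepsilon v_j\le MV+F(v_j). \tag{8}
$$

We prove $\varpi v_j\le C_1b$ by induction. Assume it for $j$, and let $w=(v_j-1)_+$. We have $\langle(I-K)v_j,w\rangle\ge\mathcal E(w)$ and $v_jw\ge w$. Multiplying (8) by $w$ and integrating yields
$$
s\,\mathcal E(w)+\varepsilon\,\varpi w\le MBb+(1-2\varepsilon)\|w\|^2 .
$$
By Markov's inequality, $\varpi(w>0)\le C_1b\le\varepsilon/\Lambda$. Cauchy–Schwarz then gives $\langle w,Pw\rangle\le\varepsilon\|w\|^2$, so (5) implies
$$
(1-2\varepsilon)\|w\|^2\le s\,\mathcal E(w)+6\varepsilon^{-2}B^2b .
$$
Adding the last two displays gives $\varepsilon\,\varpi w\le(MB+6\varepsilon^{-2}B^2)b$. Since $R$ preserves $\varpi$,
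$$
\varpi v_{j+1}\le\varepsilon^{-1}(Mb+\varpi w)\le C_1b .
$$
This completes the induction, and $\varpi v\le C_1b$ follows.

By (6), $Kv\le(1+\varepsilon/s)v$. Hence $(1+\varepsilon/s)^{-j}v(X_j)$ is a non-negative supermartingale, and the maximal inequality gives the first bound in (7). Under stationarity, the chain therefore visits $A^c$ during a block of $\lceil s\rceil$ consecutive times with probability at most $e^\varepsilon C_1b/H\le2C_1b$. At most $1+n/s$ such blocks cover $\{0,\dots,n\}$, which gives the second bound. ∎

## 5 Applications

### 5.1 Exactness of mixture decomposition

Let $K$ be a Metropolis–Hastings or DA kernel, and write $\varpi$ as a mixture with index $Z$. Let $K_z$ be the same algorithm targeting the $z$th component. Let $\bar K_0$ be the overlap kernel, which draws $X$ given $Z$ and then a new $Z$ given $X$.

Qin (2026, Proposition 13) proves the following. If $\mathrm{Gap}(\bar K_0)\ge1/s'$, and $\mathrm{Gap}(K_z)\ge1/s$ outside a set of indices of probability $p$, then $K$ satisfies an $(s's,\,s'p/4)$-Poincaré inequality.

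**Corollary 10.** *Let $K$ be a Metropolis–Hastings or DA kernel with an arbitrary target. Suppose that it satisfies an $(s,b)$-Poincaré inequality with $C_\delta b<\delta$. Then $\varpi$ is a mixture of at most two components such that*
$$
\mathrm{Gap}(K_1)\ge\frac{1-\delta}s,\qquad\mathrm{Gap}(\bar K_0)\ge1-\delta,\qquad\Pr(Z=2)\le\frac{2C_\delta b}\delta .
$$

*Proof.* Take $A$ from Theorem 3, and let $a=\varpi(A^c)/\delta<1$. If $a=0$, one component suffices. Otherwise put $\Pr(Z=1\mid X=x)=(1-a)\mathbf 1_A(x)$. The first component is $\varpi_A$, so $K_1$ is a confinement and has the stated gap.

We have $a\le\Pr(Z=2)\le2a$, so $\Pr(X\notin A\mid Z=2)\le\delta$. The gap of a two-state chain is the sum of its off-diagonal probabilities. For $\bar K_0$, this sum is at least $a+(1-\delta)(1-a)\ge1-\delta$. ∎

Applied to this mixture, Qin's bound returns the parameters $\big((1-\delta)^{-2}s,\,O_\delta(b)\big)$. Mixture decomposition can thus recover every $(s,b)$-Poincaré inequality for these algorithms, with a mixture that depends on $(s,b)$.

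### 5.2 Autocorrelation times

In high-dimensional models, equilibrium autocorrelations may decay exponentially while rare metastable states destroy the spectral gap. The next result identifies the decay rate with the gap that remains after a vanishing amount of mass is removed.

**Corollary 11.** *Let $K_N$ be positive semi-definite and reversible with respect to $\varpi_N$, and let $s_N\to\infty$. The following are equivalent.*

*(a) For every $\delta>0$, $K_N$ satisfies a $((1+\delta)s_N,b_N)$-Poincaré inequality with $b_N\to0$.*

*(b) There are sets with $\varpi_N(A_N)\to1$ and $\liminf_Ns_N\,\mathrm{Gap}((K_N)_{A_N})\ge1$.*

*(c) There is $c<\infty$ such that, for every $u>0$, the stationary chains satisfy*
$$
\limsup_{N\to\infty}\ \sup_{0\le g\le1}\mathrm{Cov}\big(g(X_0),g(X_{\lfloor us_N\rfloor})\big)\le ce^{-u}.
$$

*Proof.* Theorem 3, with $\delta$ tending slowly to zero, shows that (a) implies (b). Proposition 2 gives the converse.

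Assume (a). By Theorem 3 and Proposition 1, the covariance in (c) is within $o(1)$ of that of a positive semi-definite chain with gap at least $(1-\delta)/[(1+\delta)s_N]$, uniformly in $g$. Letting $N\to\infty$ and then $\delta\downarrow0$ gives (c) with $c=1/4$.

If (a) fails, there are $\delta,\eta>0$ and, along a subsequence, functions $0\le g_N\le1$ with $\mathrm{Var}(g_N)\ge(1+\delta)s_N\,\mathcal E(g_N)+\eta$. By Jensen's inequality for the spectral measure, the covariance at lag $n$ is at least $\eta\,(1-1/[(1+\delta)s_N])^n$. The left side of (c) is then at least $\eta e^{-u/(1+\delta)}$, which exceeds $ce^{-u}$ for large $u$. ∎

### 5.3 Cutoff

**Corollary 12.** *Let $K_N$ be reversible and let $t_N\to\infty$. Suppose that $\varpi_Nd_{\lfloor ut_N\rfloor}$ tends to $1$ for $0<u<1$ and to $0$ for $u>1$. Then there are sets with $\varpi_N(A_N)\to1$ such that, for any confinements $K_N'$ to these sets,*
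$$
\sup_{x\in A_N}\mathrm{TV}\big((K_N')^{\lfloor ut_N\rfloor}(x,\cdot),(\varpi_N)_{A_N}\big)\longrightarrow\begin{cases}1,&0<u<1,\\0,&u>1.\end{cases}
$$

*Proof.* Let $\delta_N\to0$ so slowly that $C_{\delta_N}/t_N\to0$ and $C_{\delta_N}\varpi_Nd_t\to0$, where $t=\lfloor(1+\delta_N)t_N\rfloor$. Theorem 5 gives the sets and the limit for $u>1$. For $n=\lfloor ut_N\rfloor$ with $u<1$, Proposition 1(ii) bounds the supremum below by $\varpi_Nd_n-2e_n(A_N)$, which tends to $1$. ∎

For example, random walk on the giant component of a sparse supercritical Erdős–Rényi graph has worst-case mixing time of order $\log^2N$ (Fountoulakis and Reed, 2008; Benjamini et al., 2014). From a typical vertex it has cutoff at a time of order $\log N$ (Berestycki et al., 2018). Corollary 12 shows that, for any reversible chain, such a discrepancy disappears after a vanishing amount of mass is deleted, and that the cutoff time is preserved.

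### 5.4 Langevin diffusions

The constants in Theorem 3 do not depend on the step size, so the theorem passes to continuous time. The result is a converse to Lemma 4.10 of Huang et al. (2024).

**Corollary 13.** *Let $\varpi$ have a smooth positive density on $\mathbb R^d$. Suppose that*
$$
\mathrm{Var}_\varpi(g)\le s\int|\nabla g|^2\,\mathrm d\varpi+b\,\|g\|_{\rm osc}^2
$$
*for all bounded $g\in H^1(\varpi)$, where $C_\delta b<1$. Then there is a probability measure $\nu$ with $\mathrm{TV}(\nu,\varpi)\le C_\delta b$ and*
$$
\mathrm{Var}_\nu(g)\le\frac s{1-\delta}\int|\nabla g|^2\,\mathrm d\nu\qquad\text{for all } g\in C_c^\infty(\mathbb R^d).
$$

*Proof.* Let $T_h$ be the time-$h$ kernel of the diffusion with Dirichlet form $\int|\nabla g|^2\,\mathrm d\varpi$, and let $\mathcal E^{(h)}$ be the Dirichlet form of $T_h$. The spectral theorem gives
$$
\mathrm{Var}_\varpi(g)-\mathrm{Var}_\varpi(T_hg)\le2\,\mathcal E^{(h)}(g),\qquad\int|\nabla T_hg|^2\,\mathrm d\varpi\le h^{-1}\mathcal E^{(h)}(g).
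$$
Applying the hypothesis to $T_hg$ shows that $T_h$ satisfies an $(s/h+2,\,b)$-Poincaré inequality. Theorem 3 provides sets with $\varpi(A_h)\ge1-C_\delta b$ and
$$
\varpi(A_h)\,\mathrm{Var}_{\varpi_{A_h}}(g)\le\frac{s+2h}{1-\delta}\int_{A_h}\frac{T_h(g^2)-2g\,T_hg+g^2}{2h}\,\mathrm d\varpi .
$$
For $g\in C_c^\infty$, the integrand converges to $|\nabla g|^2$ in $L^2(\varpi)$ as $h\downarrow0$. Along a sequence, $\mathbf 1_{A_h}$ converges weakly to some $w$ with $0\le w\le1$ and $\varpi w\ge1-C_\delta b$. Take $\mathrm d\nu=w\,\mathrm d\varpi/\varpi w$. ∎

### 5.5 Finite-sample error

By (2) and Proposition 1(ii), any probability bound for stationary trajectories that is proved under a spectral gap transfers to weak Poincaré inequalities, with an additive error of order $b(1+n/s)$. We give one example. Deviation bounds in this setting were previously derived through mixing coefficients (Cattiaux and Guillin, 2008).

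**Corollary 14.** *Let $K$ be positive semi-definite and satisfy an $(s,b)$-Poincaré inequality with $s\ge1$. For a universal constant $C$, every measurable $g:\mathsf X\to[0,1]$, and all $u>0$ and $n\ge1$,*
$$
\mathrm{Pr}_\varpi\left(\Big|\frac1n\sum_{j=1}^ng(X_j)-\varpi g\Big|>u+Cb\right)\le2\exp\left(-\frac{nu^2}{2s}\right)+Cb\left(1+\frac ns\right).
$$

*Proof.* Take $C=C_{1/2}$. The claim is trivial unless $Cb<1$. For a stationary chain with absolute spectral gap $1-\lambda$, Fan et al. (2021, Theorem 1) bound the probability of a deviation larger than $u$ by $2\exp[-2nu^2(1-\lambda)/(1+\lambda)]$. Apply this to $K_A$ from Theorem 3, for which $\lambda\le1-1/(2s)$. Then use $|\varpi_Ag-\varpi g|\le Cb$ and Proposition 1(ii). ∎

This applies in particular to the random-walk Metropolis and proximal samplers for heavy-tailed scale mixtures, with the rates computed by Qin (2026, Section 5).

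## Appendix A: A Minimax Lemma

The following is a standard form of Ky Fan's lemma.

**Lemma 15.** *Let $\mathcal W$ be a convex set of functions $\mathsf X\to[0,1]$ that is closed in $L^2(\varpi)$. Let $\Phi(g,V)=q(g)+c\int Vg^2\,\mathrm d\varpi$, where $q$ is a quadratic form on $L^2(\varpi)$ and $c\in\mathbb R$. Suppose that for every finite family $g_1,\dots,g_m$ there is $V\in\mathcal W$ with $\sum_i\Phi(g_i,V)\ge0$. Then some $V\in\mathcal W$ satisfies $\Phi(g,V)\ge0$ for all $g$.*

*Proof.* The set $\mathcal W$ is weak-$*$ compact in $L^\infty(\varpi)$, and each $\Phi(g,\cdot)$ is affine and weak-$*$ continuous. It therefore suffices to satisfy finitely many of the inequalities at once.

Suppose that the compact convex set $\{(\Phi(g_i,V))_{i\le m}:V\in\mathcal W\}$ misses $[0,\infty)^m$. By separation, there are $p_i\ge0$ with $\sum_ip_i\Phi(g_i,V)<0$ for every $V\in\mathcal W$. This contradicts the hypothesis for the functions $\sqrt{p_i}\,g_i$. ∎

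## Appendix B: Proofs

### B.1 Proofs of Theorems 3 and 4

Set
$$
\varepsilon=\delta/20,\qquad W_0=2/\varepsilon,\qquad W_1=W_0e^{1/\varepsilon},\qquad H=W_1-1,\qquad M=3W_1/\varepsilon^3 .
$$
Take $C_\delta\ge C_1/\varepsilon$, with $C_1$ as in Proposition 9. Let $V$, $v$ and $A$ be given by Propositions 8 and 9. Then (2) follows from (7). Put $W=1+v$, so that $A=\{W\le W_1\}$.

**Step 1: the drift survives restriction.** For $x\in A$, define
$$
\kappa(x)=s\int_{A^c}K(x,\mathrm dy)\,[W(y)-W(x)]\ge0 .
$$
On $A$ we have $s(I-K_A)W=s(I-K)W+\kappa$. By (6),
$$
\rho:=\frac{s(I-K_A)W}{W}\ge1-3\varepsilon-\frac2W+\frac{MV+\kappa}W\qquad\text{on } A. \tag{9}
$$

Let $Q(\mathrm dx,\mathrm dy)=\varpi(\mathrm dx)K(x,\mathrm dy)$ and $a=a(x,y)=\log[W(y)/W(x)]$. Expanding the square and using the symmetry of $Q$ gives, for $g\in L^2(\varpi_A)$,
$$
s\,\mathcal E_A(g)-\int_A\rho g^2\,\mathrm d\varpi=\frac s2\int_{A\times A}\big[g(x)e^{a/2}-g(y)e^{-a/2}\big]^2\,\mathrm dQ\ \ge\ 0. \tag{10}
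$$
Fix $g$, and write $S=s\,\mathcal E_A(g)+2\|g\|_A^2$. Since $W\ge1$, (9) and (10) imply
$$
\int_A\frac{MV+\kappa}W\,g^2\,\mathrm d\varpi\le S. \tag{11}
$$

They also show that the right side of (10), evaluated at $|g|$, is at most $S$. Now apply the inequality $pq\log^2(p/q)\le(p-q)^2$ to the two pairs
$$
\big(|g(x)|,\,|g(y)|\big)\qquad\text{and}\qquad\big(|g(x)|e^{a/2},\,|g(y)|e^{-a/2}\big).
$$
These pairs have the same product, and their log-ratios differ by $a$. Hence
$$
\frac s2\int_{A\times A}|g(x)g(y)|\,a^2\,\mathrm dQ\le2s\,\mathcal E_A(|g|)+2S\le4S. \tag{12}
$$

**Step 2: localization.** Define the angle
$$
\phi=\frac\pi2\min\big\{1,\ \varepsilon\,[\log(W/W_0)]_+\big\}.
$$
Split $g$ into an inner part $g_1=g\cos\phi$ and an outer part $g_2=g\sin\phi$, both extended by zero outside $A$. Then $\|g_1\|^2+\|g_2\|^2=\|g\|_A^2$. For $x,y\in A$,
$$
\sum_{i=1}^2[g_i(x)-g_i(y)]^2=[g(x)-g(y)]^2+2g(x)g(y)\big[1-\cos(\phi(x)-\phi(y))\big].
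$$
Since $|\phi(x)-\phi(y)|\le2\varepsilon|a|$, (12) gives
$$
s\,\mathcal E_A(g_1)+s\,\mathcal E_A(g_2)\le s\,\mathcal E_A(g)+16\varepsilon^2S. \tag{13}
$$

**Step 3: the outer part.** The function $g_2$ vanishes where $W\le W_0$. On the rest of $A$, (9) gives $\rho\ge1-4\varepsilon$. By (10),
$$
(1-4\varepsilon)\|g_2\|^2\le s\,\mathcal E_A(g_2). \tag{14}
$$

**Step 4: the inner part.** We have
$$
\mathcal E(g_1)=\mathcal E_A(g_1)+\int_Ag_1(x)^2K(x,A^c)\,\varpi(\mathrm dx).
$$
For $x\in A$ and $y\notin A$,
$$
\cos^2\phi(x)\le\frac\pi2-\phi(x)\le2\varepsilon\log\frac{W_1}{W(x)}\le2\varepsilon\,\frac{W(y)-W(x)}{W(x)} .
$$
Thus $s\cos^2\phi(x)\,K(x,A^c)\le2\varepsilon\kappa(x)/W(x)$. The choice of $M$ also gives $6\varepsilon^{-2}V\le2\varepsilon MV/W$ on $A$.

Suppose that $Pg_1=0$. This imposes at most $k$ linear conditions on $g$. Applying (5) to $g_1$, and then (11), we obtain
$$
(1-\varepsilon)\|g_1\|^2\le s\,\mathcal E_A(g_1)+2\varepsilon S. \tag{15}
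$$

**Step 5: conclusion.** Add (14) and (15), and use (13) together with $16\varepsilon^2\le\varepsilon$. The result is $(1-4\varepsilon)\|g\|_A^2\le s\,\mathcal E_A(g)+3\varepsilon S$. Equivalently,
$$
(1-10\varepsilon)\|g\|_A^2\le(1+3\varepsilon)\,s\,\mathcal E_A(g).
$$
Since $(1-10\varepsilon)/(1+3\varepsilon)\ge1-13\varepsilon\ge1-\delta$, Theorem 4 follows.

For Theorem 3, take $Pg=\varpi g$. If $g\in L^2(\varpi_A)$ is not constant, the span of $g$ and $1$ contains a nonzero element $\alpha g+c$ of the subspace in Theorem 4. Constants have zero energy, so $\alpha\ne0$. Hence
$$
s\,\mathcal E_A(g)\ge(1-\delta)\|g+c/\alpha\|_A^2\ge(1-\delta)\,\varpi(A)\,\mathrm{Var}_{\varpi_A}(g).\qquad∎
$$

### B.2 Proof of Theorem 5

Choose $\varepsilon$ so that $21\varepsilon\le\delta$ and $\varepsilon+6\varepsilon\log(1/\varepsilon)\le\delta$. Since $d_t$ is non-increasing in $t$, we may replace $t$ by $\max\{t,\lceil2/\varepsilon\rceil\}$; the additive constant in the theorem absorbs the change. Put $s=\varepsilon t\ge2$.

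**Step 1: construction of $A$.** For $\lambda\in[-1,1]$,
$$
1\le s(1-\lambda)+16^{1/\varepsilon}\lambda^{2t}.
$$
This is clear if $\lambda\le1-1/s$, and otherwise follows from $(1-1/s)^s\ge1/4$. For bounded $g$ with $\varpi g=0$, we have $|K^tg|\le d_t\|g\|_{\rm osc}$ almost everywhere, so $\|K^tg\|^2\le b\|g\|_{\rm osc}^2$. By the spectral theorem, $K$ satisfies an $(s,b')$-Poincaré inequality with $b'=16^{1/\varepsilon}b$.

Let $V_1$ be the function given by Proposition 8 for this inequality, and put $V=\max\{V_1,d_t\}$. Then $V$ satisfies (5) and $\varpi V\le2b'$. Apply Proposition 9 with $M=H=1/\varepsilon$, which is allowed when $C_\delta$ is large enough. The set $A=\{v\le H\}$ satisfies the stated exit bound, and $\varpi(A^c)\le\varepsilon$. Let $D=\{v\le2\}\subset A$.

**Step 2: the confined chain reaches $D$ quickly.** A confinement $K'$ redirects into $A$ the mass that $K$ sends to $A^c$. Since $v$ is larger on $A^c$ than on $A$, we have $K'v\le Kv$ on $A$. On $A\setminus D$, (6) gives
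$$
s(I-K)v\ge(1-2\varepsilon)(v-1)-\varepsilon v\ge v/3 .
$$
Thus $K'v\le[1-1/(3s)]v$ there. Let $m=\lceil6s\log(1/\varepsilon)\rceil$. From any point of $A$, the confined chain avoids $D$ through time $m$ with probability at most
$$
[1-1/(3s)]^m\,H/2\le\varepsilon .
$$

**Step 3: it mixes from $D$.** Let $x\in D$ and $n_1=t+\lceil\varepsilon t\rceil\le2t$. Since $v\ge\varepsilon^{-2}Rd_t$, we have $Rd_t(x)\le2\varepsilon^2$. For $0\le j\le\lceil\varepsilon t\rceil$,
$$
d_{n_1}(x)\le d_{t+j}(x)\le K^jd_t(x).
$$
Here $\theta=t/(t+1)$, so these values of $j$ have total weight at least $1-e^{-\varepsilon}\ge\varepsilon/2$ in the series for $R$. Therefore $d_{n_1}(x)\le4\varepsilon$.

By (7), $e_{n_1}(x,A)\le2e^2\varepsilon\le15\varepsilon$. Proposition 1(ii) and the bound $\mathrm{TV}(\varpi,\varpi_A)\le\varepsilon$ now give
$$
\mathrm{TV}\big(K'^{\,n}(x,\cdot),\varpi_A\big)\le20\varepsilon
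$$
for $n=n_1$, and hence for all $n\ge n_1$.

By the strong Markov property, the distance from any point of $A$ is at most $21\varepsilon\le\delta$ once $n\ge m+n_1$. Finally, $m+n_1\le(1+\delta)t+2$. ∎

### B.3 Proof of Theorem 6

For the converse, let $g$ be bounded. The minimizing $c$ in (4) lies between the essential bounds of $g$. Splitting $\int(g-c)^2\,\mathrm d\varpi$ over $\{\tau\le s\}$ and $\{\tau>s\}$ gives (1) with $b=\varpi(\tau>s)$.

We turn to the main assertion.

**Step 1: removing the mean.** Let $s_0$ be the smallest of $1,2,4,\dots$ such that $C_{1/2}\beta(s_0)\le1/4$, and let $\mathcal S=\{s_0,2s_0,4s_0,\dots\}$. Theorem 3 gives a set $A$ with $\varpi(A^c)\le1/4$ and $\mathrm{Gap}(K_A)\ge1/(2s_0)$. Define
$$
\mathcal D(g)=\mathcal E(g)+s_0^{-1}\|g\|_A^2 .
$$
Then
$$
\mathcal D(g-\varpi_Ag)\le3\,\mathcal E(g). \tag{16}
$$
For $0\le h\le1$, Cauchy–Schwarz gives $\varpi h\le\|h\|_A+\|h\|/2$. It follows that $\|h\|^2\le2\,\mathrm{Var}_\varpi(h)+4\|h\|_A^2$, and so
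$$
\|h\|^2\le4s\,\mathcal D(h)+2\beta(s),\qquad s\in\mathcal S. \tag{17}
$$

**Step 2: a weight for finitely many functions.** Let $\mathcal W$ be the set of measurable $\mu:\mathsf X\to[0,1]$ such that
$$
\int(1-s\mu)_+\,\mathrm d\varpi\le4\beta(s)\qquad\text{for all } s\in\mathcal S .
$$
This set is convex and closed in $L^2(\varpi)$. Given $g_1,\dots,g_m$, put $\sigma=(\sum_jg_j^2)^{1/2}$, so that $\mathcal D(\sigma)\le\sum_j\mathcal D(g_j)$. For $i\in\mathbb Z$, let
$$
u_i=\varpi(\sigma>2^i),\qquad h_i=\min\{1,(2^{1-i}\sigma-1)_+\}.
$$
When $u_i>0$, let $t_i$ be the smallest $s\in\mathcal S$ with $4\beta(s)\le u_i$. Since $h_i=1$ on $\{\sigma>2^i\}$, (17) gives $u_i/t_i\le8\,\mathcal D(h_i)$.

Define $\mu=1/t_i$ on $\{2^i<\sigma\le2^{i+1}\}$ when $u_i>0$, and $\mu=1$ elsewhere. For $s\in\mathcal S$, the inequality $t_i>s$ forces $u_i<4\beta(s)$. The sets $\{\sigma>2^i\}$ are nested, so $\varpi(\mu<1/s)\le4\beta(s)$. Hence $\mu\in\mathcal W$. Moreover,
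$$
\int\mu\sigma^2\,\mathrm d\varpi\le\sum_{i:\,u_i>0}4^{i+1}\frac{u_i}{t_i}\le128\sum_i\mathcal D(2^{i-1}h_i)\le128\,\mathcal D(\sigma).
$$
The last step holds because the functions $2^{i-1}h_i$ are non-negative, sum to $\sigma$, and are all non-decreasing functions of $\sigma$.

**Step 3: one weight for all functions.** By Lemma 15, a single $\mu\in\mathcal W$ satisfies $\int\mu g^2\,\mathrm d\varpi\le128\,\mathcal D(g)$ for all $g$. By (16), $\tau=384/\mu$ satisfies (4).

Markov's inequality gives $\varpi(\tau>768s)\le8\beta(s)$ for $s\in\mathcal S$. In particular, $\tau$ is finite almost everywhere, and we may redefine it on a null set. For general $s\ge1$, there are two cases. If $s>s_0/2$, round $s$ up to an element of $\mathcal S$ to get $\varpi(\tau>1536s)\le8\beta(s)$. If $s\le s_0/2$, then $4C_{1/2}\beta(s)>1$ and the required bound is trivial. ∎
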